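# Vertical Federated Regression over Tree-Structured Cloud-RAN: Optimal Large-Sample Convergence Exponent and Fronthaul Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi et al. analyzed vertical federated learning (FL) over a cloud radio access network (Cloud-RAN) for one algorithm, whose guarantee stalls at an error floor. We ask what the best algorithm achieves. The network is a tree of rate-limited links, the number of features is fixed, the data are bounded, and no privacy constraint is imposed. For ridge regression with $L$ samples and $T$ rounds of $L$ time slots, with $L$ and $T$ sufficiently large, we prove that the minimax optimality gap is
$$L^{-1}\,2^{-2b^*T(1+O(1/\log L))+O(1)},$$
where $b^*$ is the value of an explicit linear program in the uplink and downlink capacities. The lower bound covers all interactive protocols. The upper bound covers all ridge-regularized generalized linear losses with three continuous derivatives. The bounds also match for logistic regression on a star with unlimited downlinks, if each cell has at least twice as many features as the model has outputs. For equally sized cells with ideal access links and unlimited downlinks, the two weakest uplinks determine the exponent, and one straggler cannot drive it to zero.

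**Index Terms.** Vertical federated learning, cloud radio access network, limited fronthaul, communication lower bounds.

## I. Introduction

In vertical FL, devices hold different features of the same samples and a central server holds the labels. Shi et al. [1] proposed to train such models over Cloud-RAN. Local predictions are added by over-the-air computation (AirComp), quantized at edge servers, and forwarded over limited fronthaul. Residuals then travel back to the devices. After linearizing the effect of the noise, they bound the optimality gap of gradient descent by a geometric term plus a floor of order (noise variance)$/L$. They then design transceivers and quantizers to lower this floor.

The floor caused by compression can be removed. Improving on direct compression [2], Valdeira et al. [3] obtained linear convergence for vertical FL by error feedback. Lin, Kostina and Hassibi [4] found the best contraction factor of quantized gradient descent over a single link.

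Less is known about the limits of a network. Chen, Luo and Zhang [5] bound the number of rounds for feature-partitioned optimization, but only for algorithms whose iterates obey a span condition. Unrestricted bounds for distributed optimization [6], [7] describe the order of the number of bits. Other work treats statistical estimation from split features [8], [9] and noninteractive inner products [10]. A constant factor in the number of bits multiplies the convergence exponent. Bounds up to constants therefore identify neither the best convergence rate nor the best division of capacity among links.

In this paper, we determine that exponent for large sample size. Our contributions are as follows.

- We prove a lower bound for all protocols on any tree, with arbitrary capacities in the two directions of each link. It holds for the squared loss, and for the logistic loss under the restrictions of Theorem 1(b).
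- We construct a protocol with the matching exponent over noiseless rate-limited links. Each node corrects its own quantization error, so that only products of errors remain. The analysis does not neglect the bias caused by the nonlinear loss.
- We solve the resulting program in closed form for several fronthaul configurations. We also give a lower bound for the Gaussian network of [1] with static channels, and an AirComp implementation for noninterfering cells.

Several ingredients have precedents. The closest to our correction step is the two-party debiasing protocol of Gopalan et al. [11], which also leaves only an interaction term. Lemma 3 is an entropy version of the second-moment approach to gap-Hamming [12]. We use multilevel Monte Carlo [13], surrogate-loss updates [14], and modular coding with side information [15]. To our knowledge, the program and the matching bounds are new.

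Section II gives the model and Section III the main theorems. Section IV treats capacity allocation, Section V evaluates the formulas, and Section VI concludes.

Logarithms are binary, $h$ is differential entropy, $e_l$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The constant $\kappa$ and those in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the network, its capacities, the dimensions, the loss and the regularization. They never depend on $L$, $T$ or the data.

## II. System Model

### A. Vertical Federated Learning

The columns of a feature matrix $X\in[-2,2]^{L\times d}$ are divided among $K\ge2$ devices, each holding at least one. The central server holds the labels $Y\in[-2,2]^{L\times q}$. With $x_i$ and $y_i$ denoting the rows, the objective is
$$F(W)=\frac1L\sum_{i=1}^L\big[\psi(W^{\mathsf T}x_i)-y_i^{\mathsf T}W^{\mathsf T}x_i\big]+\frac\lambda2\|W\|^2,\qquad W\in\mathbb R^{d\times q}.\tag{1}$$

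**Assumption 1.** The function $\psi$ is convex and three times continuously differentiable, and $\lambda>0$.

The *squared loss* has $\psi(s)=\|s\|^2/2$. The *logistic loss* with $q+1$ classes has $\psi(s)=\ln(1+\sum_l e^{s_l})$ and labels in $\{0,e_1,\dots,e_q\}$. We write $\mu=\nabla\psi$. The minimizer satisfies $\|W^*\|\le\|\nabla F(0)\|/\lambda$, so it lies in a fixed ball $\mathcal B$ centered at zero.

### B. Cloud Radio Access Network

The network is a rooted tree. The root $0$ is the central server, the leaves are the devices, and the other nodes are edge servers. Link $v$ joins a nonroot node $v$ to its parent. Let $d_v$ count the features held at or below $v$. The subscript $v$ selects those features, or the corresponding rows of $W$. The subscript $-v$ selects the rest.

Link $v$ has uplink capacity $U_v\in(0,\infty]$ and downlink capacity $D_v\in(0,\infty]$, in bits per slot. As in [1], a round has $L$ slots in each direction. It consists of an upward sweep followed by a downward sweep, carrying at most $LU_v$ and $LD_v$ bits on link $v$.

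Nodes have shared randomness and unlimited computation. After $T$ rounds, each device outputs its own rows of $\hat W$. We study
$$\operatorname{Gap}(T,L)=\inf_{\text{protocols}}\ \sup_{X,Y}\ \mathbb E\big[F(\hat W)-F(W^*)\big].\tag{2}$$

When only the fronthaul is limited, an edge server and its devices form one *cell*. We treat a cell as a single leaf, and the tree becomes a star.

## III. Convergence Analysis

### A. Precision Allocation

Let $b^*$ be the maximum of $b$ over $(b,\{a_v,c_v\}_{v\ne0})$ subject to
$$
\begin{aligned}
&0\le a_v\le c_v\le b, &&&&\text{(3a)}\\
&a_v\le a_u,\quad c_v\le c_u &&\text{for each child $u$ of $v$}, &&\text{(3b)}\\
&a_u+c_{u'}\ge b &&\text{for distinct siblings $u,u'$}, &&\text{(3c)}\\
&d_va_v+q(c_v-a_v)\le U_v, &&&&\text{(3d)}\\
&q(b-a_v)+(d-d_v)(b-c_v)\le D_v. &&&&\text{(3e)}
\end{aligned}
$$
Constraints with infinite capacity are omitted, and we assume $b^*<\infty$.

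To interpret (3), suppose that we want $b$ bits of the gradient, which is a sum of products of features and residuals. Link $v$ carries upward $a_v$ bits of each feature below it and $c_v$ bits of each coordinate of their summed prediction. It carries downward the complementary precisions: $b-a_v$ bits of each residual coordinate and $b-c_v$ bits of each outside feature. The exchange of predictions and residuals in [1] corresponds to $a_v=0$, $c_v=b$. This choice shows that $b^*>0$.

### B. Corrected Gradient Estimation

In this subsection and Appendices B and C, fix an optimal solution of (3) and divide it by $b^*$. Thus $b=1$, and the left sides of (3d) and (3e) are at most $U_v/b^*$ and $D_v/b^*$.

For one sample $(x,y)$, a model $W\in\mathcal B$ and a precision $p\ge0$, put
$$r(z)=\mu(W^{\mathsf T}z)-y,\qquad g(z)=z\,r(z)^{\mathsf T},\qquad \|e\|_{v,W,p}=2^{a_vp}\|e\|+2^{c_vp}\|W_v^{\mathsf T}e\|.$$
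The sample's contribution to the gradient is $g(x)$.

A *description* of the sample assigns three vectors $\hat x_v,\tilde x_{-v},\tilde r_v$ to each link, known at both of its ends. Let $\bar x_v$ be the true features if $v$ is a leaf, and otherwise the concatenation of $\hat x_u$ over the children of $v$. Node $v$ forms
$$\eta_v=r(\bar x_v,\tilde x_{-v})-r(\hat x_v,\tilde x_{-v}),\qquad \rho_v=\tilde r_v+\eta_v.$$
It can do so because the label cancels in $\eta_v$. At the root, $\tilde x_{-0}$ is empty and $\rho_0=r(\bar x_0)$.

The description has *level* $(W,p,j)$, where $j\ge0$, if every node $v$ with parent $w$ satisfies
$$
\begin{aligned}
\|\hat x_v-\bar x_v\|_{v,W,p}&\le2^{-j},\\
\|\tilde x_{-v}-(\bar x_w,\tilde x_{-w})_{-v}\|&\le2^{-(1-c_v)p-j},\\
\|\tilde r_v-\rho_w\|&\le2^{-(1-a_v)p-j}.
\end{aligned}\tag{4}
$$
Its gradient estimate is a sum of locally computable terms:
$$\hat g=g(\bar x_0)+\sum_{v\ne0}\delta_v,\qquad \delta_v=(\bar x_v-\hat x_v,0)\,\tilde r_v^{\mathsf T}+(\bar x_v,\tilde x_{-v})\,\eta_v^{\mathsf T}.\tag{5}$$

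**Lemma 1.** A description of level $(W,p,j)$ satisfies $\|\hat g-g(x)\|=O(2^{-p-j})$.

**Lemma 2.** Suppose the nodes hold a description of level $(W,p,0)$. Suppose they all know $W,W'\in\mathcal B$, and $\|W'-W\|\le2^{\tau-p}$ with $\tau\ge0$. For any $p'\ge p$ and $j\ge0$, one deterministic upward and downward sweep produces a description of level $(W',p',j)$. On link $v$, the two sweeps use respectively at most
$$\frac{U_v}{b^*}(p'-p)+O(1+\tau+j)\quad\text{and}\quad\frac{D_v}{b^*}(p'-p)+O(1+\tau+j)\quad\text{bits}.$$

Both lemmas are proved in Appendix B.

**Algorithm 1.** Given a target precision $P\ge0$, set
$$\ell=\tfrac1{10}\log L,\quad M=\lceil P/\ell\rceil+5,\quad p_t=\max\{0,P-(M-t)\ell\},\quad J=\lceil\tfrac12\log L\rceil.$$
All random sample indices are public, independent and uniform.

First draw $m=\lceil M\sqrt L\log^2L\rceil$ indices and upload their features $\check x_1,\dots,\check x_m$ with accuracy $1/L$. The root forms
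$$\Phi(W)=\frac1m\sum_{i=1}^m\psi(W^{\mathsf T}\check x_i)+\frac\lambda2\|W\|^2.$$
Set $W^{(1)}=0$. For stages $t=1,\dots,M$:

1. Bring each sample's stored description to level $(W^{(t)},p_t,0)$. For $t=1$ we have $p_1=0$, and this costs $O(1)$ bits per sample. Afterwards use Lemma 2.
2. Let $\hat g_{i,0}$ be the estimate (5) for sample $i$. Let $\hat g_{i,j}$ be the estimate that would result from refining its stored description to level $(W^{(t)},p_t,j)$. For $1\le j\le J$, draw a list $I_j$ of $L_j=\lceil2^{-j}L\rceil$ indices. Perform temporary refinements for those indices only, and deliver to the root
$$\hat G_t=\lambda W^{(t)}+\frac1L\sum_{i=1}^L\hat g_{i,0}+\sum_{j=1}^J\frac1{L_j}\sum_{i\in I_j}(\hat g_{i,j}-\hat g_{i,j-1}).\tag{6}$$
Each node rounds its share of (6) to multiples of $2^{-p_t}/L$.
3. The root minimizes $\Phi(W)+\langle\hat G_t-\nabla\Phi(W^{(t)}),W\rangle$ over $\mathcal B$. It rounds the result toward zero to multiples of $2^{-p_t}/L$ and sends it to all nodes as $W^{(t+1)}$.

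The output is $W^{(M+1)}$.

### C. Convergence Result

**Theorem 1 (Lower bound).** There is a constant $\kappa$ such that, for $L\ge\kappa$ and $T\ge1$,
$$\operatorname{Gap}(T,L)\ge\frac1{\kappa L}\,2^{-2b^*T(1+\kappa/L)}$$
in each of the following cases:

(a) the squared loss, on any tree;

(b) the logistic loss, on a star with $d_v\ge2q$ and $D_v=\infty$ for all $v$.

The bound remains valid for any fixed ordering of the slots. It also holds if the links are independent memoryless noisy channels with the stated capacities.

*Proof.* See Appendix A. ∎

**Theorem 2 (Matching protocol).** Under Assumption 1, on any tree of noiseless links, there is a constant $\kappa$ such that, for $L,T\ge\kappa$,
$$\operatorname{Gap}(T,L)\le\frac\kappa L\,2^{-2b^*T(1-\kappa/\log L)}.$$

*Proof.* See Appendix C. ∎

**Remark 1.** For ridge regression, the best long-run contraction per round thus tends to $2^{-2b^*}$ as $L\to\infty$. The condition number affects only the constants. This is consistent with [5], whose hard instances need sufficiently large dimension.

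**Remark 2.** The last sum in (6) reduces the gradient error by a factor of order $\sqrt L$, for $O(1)$ bits per sample. This replaces the approximate unbiasedness of [1, Lemma 1]. It also keeps the iterate more accurate than the stored descriptions, so their bits remain useful after the model changes.

## IV. System Optimization

### A. Problem Formulation

Consider a star of $N\ge2$ cells. We maximize $b^*$ either for given links or under the total fronthaul constraints of [1]:
$$\sum_nU_n\le C,\qquad\sum_nD_n\le C.\tag{7}$$
Since $0\le a_n\le c_n$, every feasible point of (3) satisfies
$$U_n\ge qc_n+(d_n-q)a_n\ge\min\{q,d_n/2\}\,(a_n+c_n).\tag{8}$$

### B. Closed-Form Solutions

**Corollary 1 (Uplink versus downlink).** Let every cell have $\bar d$ features and capacities $(U,D)$. A value $b>0$ is feasible exactly when $(U,D)/b$ dominates a convex combination of
$$(q,\ q),\qquad(\bar d,\ 0),\qquad\Big(\frac{\bar d}2,\ \frac{q+d-\bar d}2\Big).$$

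*Proof.* Averaging over permutations of the cells lets us take $a_n=a$ and $c_n=c$. Constraints (3a) and (3c) define the triangle with vertices $(0,b)$, $(b,b)$ and $(b/2,b/2)$. Substitute these vertices into (3d) and (3e). ∎

The first point exchanges predictions and residuals, and the second uploads the raw data. The third exchanges features at half the target precision and relies on the corrections (5). When $\bar d<2q$, it needs less uplink than either of the others.

**Corollary 2 (Stragglers).** Let every cell have $\bar d$ features and unlimited downlink, with $U_1\le U_2\le\dots\le U_N$. Then
$$b^*=\frac{U_1}{\min\{q,\bar d/2\}}+\frac{U_2-U_1}{\bar d}.$$

*Proof.* Suppose $\bar d\le2q$. Then (8) and (3c) give $U_1+U_2\ge\bar db$. Equality is attained by $a_1=c_1=U_1/\bar d$ and $a_n=c_n=U_2/\bar d$ for $n\ge2$.

Suppose $\bar d\ge2q$. Then (8) and (3c) give
$$U_2+(\bar d/q-1)U_1\ge q(c_2+a_1)+(\bar d-q)(a_2+c_1)\ge\bar db.$$
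Equality is attained by $a_1=0$, $c_1=U_1/q$, and $a_n=(U_2-U_1)/\bar d$, $c_n=b$ for $n\ge2$. ∎

As $U_1\to0$, the exponent tends to $U_2/\bar d>0$. The other cells send their features to the straggler, which returns only short summaries. Two uplinks tending to zero do force the exponent to zero.

**Corollary 3 (Total fronthaul).** If $d_n\ge2q$ for all $n$, the largest exponent under (7) is $C/(Nq)$, and an unlimited downlink does not increase it. For equally sized cells of any size with unlimited downlinks, it is $C/\min\{Nq,d/2\}$.

*Proof.* Summing $a_n+c_{n+1}\ge b$ cyclically gives $\sum_n(a_n+c_n)\ge Nb$. Both upper bounds follow from (8). They are attained with equal capacities and $(a_n,c_n)=(0,b)$ or $(b/2,b/2)$. ∎

By Theorem 1(b), Corollaries 2 and 3 also give the optimal exponent for logistic regression whenever all $d_n\ge2q$.

### C. Gaussian Access with AirComp

**Proposition 1.** Consider the complex Gaussian access channels of [1] with static, known, nonzero channel vectors. Let $\sigma_z^2$ be the noise variance, $P_{\rm UL}$ the power of each device, and $P_{\rm DL}$ the total downlink power.

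(a) For any fronthaul, the bound of Theorem 1(a) holds with $b^*$ computed for a star of $K$ devices with
$$U_k=\log\Big(1+\frac{KP_{\rm UL}\|\mathbf h_{{\rm UL},k}\|^2}{\sigma_z^2}\Big),\qquad D_k=\log\Big(1+\frac{P_{\rm DL}\|\mathbf h_{{\rm DL},k}\|^2}{\sigma_z^2}\Big).$$

(b) Suppose that cells do not hear each other and edge servers have one antenna. Suppose every access link has signal-to-noise ratio at least $\mathrm{SNR}>2^{10}K^2$ in both directions. For $L\ge\kappa$ and $\kappa\le T\le\sqrt L$, the bound of Theorem 2 holds with $b^*$ replaced by
$$\frac1q\min\Big\{\min_nU_n,\ \min_nD_n,\ \log\frac{\mathrm{SNR}}{K^2}-10\Big\},$$
where $U_n$ and $D_n$ are the fronthaul capacities.

*Proof.* See Appendix D. ∎

In the setting of (b), coded AirComp therefore attains the value $C/(Nq)$ of Corollary 3 once $\mathrm{SNR}\ge2^{10+C/N}K^2$.

## V. Numerical Results

We evaluate the formulas at the dimensions of the task in [1]: $d=784$ features and ten classes, so $q=9$ with a reference class. Features are divided equally among cells. The entries are asymptotic exponents, not simulations. Downlinks are unlimited in the last three rows.

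| Configuration | Prediction exchange | Raw upload | Optimum of (3) |
|---|---|---|---|
| 8 cells, constraints (7) | $C/72$ | $C/784$ | $C/72$ |
| 8 cells, one uplink $U/100$, others $U$ | $U/900$ | $U/9800$ | $\approx U/89.2$ |
| 8 cells, two uplinks $U/100$, others $U$ | $U/900$ | $U/9800$ | $U/900$ |
| 49 cells, total uplink $C$ | $C/441$ | $C/784$ | $C/392$ |

With one straggler, the optimal exponent is about ten times that of prediction exchange. The last column is optimal for both losses in the first three rows. In the fourth row it is achievable for both and proved optimal for the squared loss.

## VI. Conclusion

A linear program gives the large-sample convergence exponent of vertical ridge regression on every rate-limited tree. The same exponent is achievable for all losses satisfying Assumption 1. Under the total fronthaul constraints of [1], with ideal access and at least $2q$ features per cell, suitably coded prediction exchange is optimal. With unequal links it can be far from optimal.

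Our constants are not optimized, and the protocol reveals feature information. The exact exponent for overlapping wireless cells remains open, as does the logistic lower bound beyond Theorem 1(b).

## Appendix A: Proof of Theorem 1

**Lemma 3.** Let $\mathsf A$ and $\mathsf B$ be independent given $\mathcal H$. Let $s\in\mathbb R^L$ and $f\in\mathbb R$ be bounded functions of $(\mathsf A,\mathcal H)$. Let $s'$ and $f'$ be such functions of $(\mathsf B,\mathcal H)$. Then
$$\mathbb E(s^{\mathsf T}s'+f+f')^2\ge\frac L{(2\pi e)^2}\,4^{[h(s|\mathcal H)+h(s'|\mathcal H)]/L}.$$

*Proof.* Fix $\mathcal H$, and let $\Sigma,\Sigma'$ be the covariance matrices of $s,s'$. The variable $(s-\mathbb Es)^{\mathsf T}(s'-\mathbb Es')$ is orthogonal to every function of $\mathsf A$ alone or $\mathsf B$ alone. It differs from $s^{\mathsf T}s'+f+f'$ by a sum of such functions. The conditional second moment is therefore at least
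$$\operatorname{tr}(\Sigma\Sigma')\ge L(\det\Sigma\det\Sigma')^{1/L}.$$
Apply the Gaussian entropy bound $(\det\Sigma)^{1/L}\ge4^{h(s)/L}/(2\pi e)$ to both vectors. Then average over $\mathcal H$ using Jensen's inequality. ∎

Suppose a protocol has worst-case expected gap at most $\epsilon^2=4^{-p}/L$, where $p\ge0$. Put $\Delta=1+p/L$. It suffices to show that
$$p\le b^*T+O(\Delta).\tag{9}$$
We treat all protocol randomness as public and condition on it throughout. Steps 1–5 prove (a).

**1) Data distribution.** Start from data in which sample $i$ has features $e_j$ and label $\bar y_j$, where $j\equiv i\pmod d$ and $1\le j\le d$. For $L\ge d$, type $j$ has frequency $\nu_j\ge1/(2d)$. The rows of the minimizer $\bar W$ satisfy
$$\lambda\bar w_j=\nu_j\big(\bar y_j-\mu(\bar w_j)\big).\tag{10}$$
Take $\bar y_j=(1,j/d,\dots,(j/d)^{q-1})$, so that $\bar w_j=\nu_j\bar y_j/(\nu_j+\lambda)$. These are scaled Vandermonde rows. Hence every $\bar W_v$ has $\min\{q,d_v\}$ singular values at least $2\sigma$, for a constant $\sigma>0$.

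Add independent uniform noise on $[-\delta,\delta]$ to every feature and label entry. Strong convexity gives $\|W^*-\bar W\|\le\|\nabla F(\bar W)\|/\lambda=O(\delta)$. Fix a constant $\delta\le1$ for which this is at most $\sigma/\sqrt K$.

**2) Publishing the output.** Let device $k$ project its output onto the ball of radius $\sigma/\sqrt K$ around $\bar W_k$ and round it to an $\epsilon$-net in that ball. Send these blocks to the root, and send the assembled matrix $V$ to every node. This adds $O(p+\log L)$ noiseless bits to each link.

Since $\|V-\bar W\|\le\sigma$, each $V_v$ has $\min\{q,d_v\}$ singular values at least $\sigma$. Strong convexity gives $\mathbb E\|V-W^*\|^2=O(\epsilon^2)$. Let $R$ have rows $\mu(V^{\mathsf T}x_i)-y_i$. By smoothness,
$$\Gamma:=L\nabla F(V)=X^{\mathsf T}R+L\lambda V\quad\text{satisfies}\quad\mathbb E\|\Gamma\|^2=O(L4^{-p}).$$

Every $L$-vector used below has entries in $[-B,B]$ for a constant $B$. Define its precision by
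$$\phi(s|\mathcal H)=\log(2B)-h(s|\mathcal H)/L\ge0.$$
If $\theta,\zeta$ are bounded functions of $V$ and $\theta^{\mathsf T}\Gamma\zeta$ has the form in Lemma 3, then
$$\phi(s|\mathcal H)+\phi(s'|\mathcal H)\ge p-O(1).\tag{11}$$

**3) Information crossing a link.** Let $\Pi_v$ be the sequence of outputs of link $v$ in both directions. It determines $V$. Let $\mathsf A_v$ consist of the data and channel noises below the link, and $\mathsf B_v$ of those on its other side. These are independent.

Uplink inputs depend only on $\mathsf A_v$ and earlier outputs of the link. Downlink inputs depend only on $\mathsf B_v$ and earlier outputs. The likelihood of $\Pi_v$ therefore factors, and $\mathsf A_v,\mathsf B_v$ remain independent given $\Pi_v$.

Moreover, $I(X_v;\Pi_v)\le I(\mathsf A_v;\Pi_v|\mathsf B_v)$. In the chain rule for the right side, downlink outputs contribute zero. Each uplink output contributes at most the mutual information between it and its input. The same argument applies in the other direction. The unconditional entropies are $-O(L)$, so
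$$h(X_v|\Pi_v)\ge-TLU_v-O(L\Delta),\qquad h(X_{-v},Y|\Pi_v)\ge-TLD_v-O(L\Delta).\tag{12}$$

**4) Capacity constraints.** Let $\theta$ range over unit vectors in $\mathbb R^{d_v}$ that are functions of $V$. Define
$$a_v=\min\Big\{p,\ \inf_\theta\phi(X_v\theta|\Pi_v)\Big\},\qquad c_v=\min\Big\{p,\ \inf_{\theta\in\operatorname{col}V_v}\phi(X_v\theta|\Pi_v)\Big\}.$$
Then $0\le a_v\le c_v\le p$, and $a_v=c_v$ if $d_v\le q$. Extend an orthonormal basis of $\operatorname{col}V_v$ to one of $\mathbb R^{d_v}$. Subadditivity of entropy in this basis, with (12), gives
$$d_va_v+q(c_v-a_v)\le TU_v+O(\Delta).$$

A unit vector $\theta\in\operatorname{col}V_v$ equals $V_v\zeta$ for some $\zeta$ with $\|\zeta\|\le1/\sigma$. For a unit vector $\theta'$ depending only on $V$, the quantity $\theta'^{\mathsf T}\Gamma_{-v}\zeta$ equals $(X_{-v}\theta')^{\mathsf T}X_v\theta$ plus terms free of $X_v$. Thus (11) gives
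$$\phi(X_{-v}\theta'|\Pi_v)\ge p-c_v-O(1).\tag{13}$$

Put $R_{-v}=X_{-v}V_{-v}-Y$. For any unit $\theta$, the quantity $\theta^{\mathsf T}\Gamma_ve_l$ equals $(X_v\theta)^{\mathsf T}R_{-v}e_l$ plus a function of $(X_v,V)$. Hence
$$\phi(R_{-v}e_l|\Pi_v)\ge p-a_v-O(1).\tag{14}$$
Given $V$, the map $(X_{-v},Y)\mapsto(X_{-v},R_{-v})$ preserves volume. Summing (13) and (14) over the columns and using (12), we obtain
$$q(p-a_v)+(d-d_v)(p-c_v)\le TD_v+O(\Delta).$$

**5) Constraints between links.** Suppose $\mathcal H$ includes $V$ and is determined by $(\Pi_u,\mathsf B_u)$. Step 3 gives
$$h(X_u\theta|\Pi_u)=h(X_u\theta|\Pi_u,\mathsf B_u)\le h(X_u\theta|\mathcal H).\tag{15}$$
For a sibling $u'$ of $u$, take $\mathcal H=\Pi_{u'}$ and apply (13) at $u'$. This gives $a_u+c_{u'}\ge p-O(1)$.

Now let $v\neq 0$ be the parent of $u$. Taking $\mathcal H=\Pi_v$ and padding $\theta$ with zeros gives $a_v\le a_u$. If $\theta=V_u\zeta$ is a unit vector with $\|\zeta\|\le1/\sigma$, then (15) also gives
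$$h(X_vV_v\zeta|\Pi_v)\ge h(X_u\theta|\Pi_v,X_{-u})\ge h(X_u\theta|\Pi_u).$$
Since $1\le\|V_v\zeta\|=O(1)$, normalizing yields $c_v\le c_u+O(1)$.

Thus $(p,\{a_v,c_v\})$ satisfies (3) for capacities $(TU_v,TD_v)$, up to additive errors $O(\Delta)$. Weighting these inequalities by a fixed optimal dual solution of (3) proves (9).

**6) Logistic loss.** Set $\bar y_j=e_l$ if $j$ is the $l$-th feature of its leaf and $l\le q$. Set $\bar y_j=0$ otherwise. Perturb only the features.

By (10), the first $q$ rows of each block $\bar W_n$ form a strictly diagonally dominant matrix. Row $j$ has margin $(\nu_j/\lambda)(1-\sum_l\mu_l(\bar w_j))$, which is bounded below because $\bar w_j$ is bounded. Its singular values are therefore bounded below, and Steps 2 and 3 apply to the uplinks. On a star, the $X_n$ are mutually independent given the full transcript $\Pi$, and $h(X_n|\Pi)=h(X_n|\Pi_n)$.

Let $Z_n\in\mathbb R^{L\times q}$ be the coordinates of $X_n$ in an orthonormal basis of $\operatorname{col}V_n$. Let $\{\theta_{nk}\}_k$ be an orthonormal basis of the complement. Redefine
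$$c_n=\log(2B)-\frac{h(Z_n|\Pi)}{qL},\qquad a_n=\min_k\phi(X_n\theta_{nk}|\Pi,Z_n).$$
Both are nonnegative. The chain rule and (12) give $qc_n+(d_n-q)a_n\le TU_n+O(\Delta)$.

For $n'\ne n$, let $\mathcal H$ consist of $\Pi$, $Z_{n'}$ and the features of all other leaves. Given $\mathcal H$, the matrices $X_{n'}$ and $X_n$ are independent, and $R$ is a rowwise injective function of $Z_n$. Each row's Jacobian determinant is bounded away from zero, since $\nabla^2\psi$ is positive definite and the arguments are bounded. Hence $h(R|\mathcal H)\ge h(Z_n|\Pi)-O(L)$.

Apply (11) to $\theta_{n'k}^{\mathsf T}\Gamma_{n'}e_l=(X_{n'}\theta_{n'k})^{\mathsf T}Re_l$ and average over $l$. We obtain $a_{n'}+c_n\ge p'$ for all $n'\ne n$, where $p'=p-O(1)$. We may assume $p'\ge0$.

It remains to enforce (3a). Put
$$\omega=\tfrac12\max\Big\{0,\ p'-\min_{n\ne n'}(c_n+c_{n'})\Big\}.$$
Every $a_n$ is at least $2\omega$, because the minimizing pair contains an index other than $n$. Replace each $(a_n,c_n)$ by $(a_n-\omega,c_n+\omega)$. This does not increase the uplink cost, since $d_n\ge2q$, and now $c_n+c_{n'}\ge p'$ for all $n\ne n'$.

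Next replace $c_n$ by $\min\{c_n,p'\}$, and then $a_n$ by $\min\{a_n,c_n\}$. Constraints (3a) and (3c) hold with $b=p'$, and the costs have not increased. Duality again gives (9). ∎

## Appendix B: Proofs of Lemmas 1 and 2

For bounded arguments, Assumption 1 gives
$$\|\mu(s+e+e')-\mu(s+e)-\mu(s+e')+\mu(s)\|=O(\|e\|\,\|e'\|).\tag{16}$$

**Proof of Lemma 1.** By (3b), $\|\bar x_v-x_v\|_{v,W,p}$ is at most the sum of $\|\hat x_u-x_u\|_{u,W,p}$ over the children $u$ of $v$. Induction from the leaves gives
$$\|\bar x_v-x_v\|_{v,W,p}+\|\hat x_v-x_v\|_{v,W,p}=O(2^{-j}).\tag{17}$$
Next we show, by induction from the root, that for $v$ with parent $w$,
$$\tilde x_{-v}\ \text{ and }\ (\bar x_w,\tilde x_{-w})_{-v}\quad\text{equal}\quad x_{-v}+O(2^{-(1-c_v)p-j}),\tag{18}$$
$$\tilde r_v\ \text{ and }\ \rho_w\quad\text{equal}\quad r(\hat x_v,x_{-v})+O(2^{-(1-a_v)p-j}).\tag{19}$$

Statement (18) follows from (4), (17) and the induction hypothesis. Here we use $c_w\le c_v$ if $w\neq 0$, and $a_u\ge1-c_v$ for each sibling $u$ of $v$.

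For (19), suppose first that $w\neq0$. Equations (16)–(18) give
$$\eta_w=r(\bar x_w,x_{-w})-r(\hat x_w,x_{-w})+O(2^{-p-j}).$$
The induction hypothesis and $a_w\le a_v$ then yield $\rho_w=r(\bar x_w,x_{-w})+O(2^{-(1-a_v)p-j})$. For $w=0$ this holds with no error. Replacing a sibling's block $\hat x_u$ by $x_u$ changes the residual by $O(2^{-c_up-j})$, and $c_u\ge1-a_v$. Together with (4), this proves (19).

Now start from $x$ and visit the nonroot nodes, children before parents. At $v$, replace the block $\bar x_v$ by $\hat x_v$. The process ends at $\bar x_0$.

When $v$ is visited, the outside coordinates $z$ consist of true features and blocks $\hat x_u$, where $u$ is neither an ancestor nor a descendant of $v$. For such $u$, constraints (3b) and (3c) give $a_u\ge1-c_v$ and $c_u\ge1-a_v$. Therefore
$$z-\tilde x_{-v}=O(2^{-(1-c_v)p-j}),\qquad r(\hat x_v,z)-\tilde r_v=O(2^{-(1-a_v)p-j}).$$
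The decrease in $g$ at this visit is exactly
$$(\bar x_v-\hat x_v,0)\,r(\hat x_v,z)^{\mathsf T}+(\bar x_v,z)\big[r(\bar x_v,z)-r(\hat x_v,z)\big]^{\mathsf T}.$$

Compare this with $\delta_v$. The first terms differ by $O(2^{-a_vp}\,2^{-(1-a_v)p-j})$. By (16) and $\|\eta_v\|=O(2^{-c_vp})$, the second terms differ by $O(2^{-c_vp}\,2^{-(1-c_v)p-j})$. Both errors are $O(2^{-p-j})$. Summing over $v$ proves the lemma. ∎

**Proof of Lemma 2.** Suppose a receiver can predict a sender's real number within a known bound $A$. The sender rounds the number to a multiple of $A'$ and sends its index modulo $\lceil2A/A'\rceil+3$. The receiver recovers the index exactly. This uses $\max\{0,\log(A/A')\}+O(1)$ bits.

We apply this code to each message in (4), marking the new description with primes. The bounds (17)–(19) on each new target depend only on messages already sent.

*Uplink.* For any vector $e$, we have $\|e\|_{v,W',p}\le\|e\|_{v,W,p}+2^\tau\|e\|$. Thus (17) gives $\|\bar x'_v-\hat x_v\|_{v,W',p}=O(2^\tau)$.

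Work in a left singular basis of $W'_v$, with singular values $\sigma_k$ padded by zeros. Put $\omega_k(p)=2^{a_vp}+\sigma_k2^{c_vp}$. A vector $e$ with coordinates $e^{(k)}$ satisfies
$$\max_k\omega_k(p)|e^{(k)}|\le\|e\|_{v,W',p}\le\sum_k\omega_k(p)|e^{(k)}|.$$
With $\hat x_v$ as predictor, coordinate $k$ therefore needs $\log(\omega_k(p')/\omega_k(p))+O(1+\tau+j)$ bits. The logarithm is at most $c_v(p'-p)$, and it equals $a_v(p'-p)$ when $\sigma_k=0$. At most $q$ singular values are nonzero, so (3d) gives the uplink bound.

*Downlink features.* By (18), the old $\tilde x_{-v}$ predicts the new target within $O(2^{-(1-c_v)p})$. The cost is $(d-d_v)(1-c_v)(p'-p)+O(1+j)$ bits.

*Downlink residual.* Let $r'$ be the residual function for $W'$. Node $v$ predicts $\rho'_w$ by
$$\tilde r_v+r'(\hat x'_v,\tilde x_{-v})-r'(\hat x_v,\tilde x_{-v}),$$
in which the label again cancels. By (19) and the bound on $W'-W$,
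$$\tilde r_v=r'(\hat x_v,x_{-v})+O(2^{\tau-(1-a_v)p}).$$
Also $\|W_v'^{\mathsf T}(\hat x'_v-\hat x_v)\|=O(2^{\tau-c_vp})$. By (16) and (18), replacing $\tilde x_{-v}$ by $x_{-v}$ changes the predictor by $O(2^{\tau-p})$. By (19) for the new description, the predictor is thus within $O(2^{\tau-(1-a_v)p})$ of $\rho'_w$.

The cost is $q(1-a_v)(p'-p)+O(1+\tau+j)$ bits. Adding the two downlink costs and using (3e) completes the proof. ∎

## Appendix C: Proof of Theorem 2

We first analyze Algorithm 1 without a deadline, and then count its rounds. Throughout, $L$ is sufficiently large. The choice of $M$ gives $L^{-M}\le4^{-M\ell}\le4^{-P}/L$.

**1) Surrogate loss.** Each sample's Hessian is bounded and is Lipschitz in the model and the features. Apply Hoeffding's inequality to its entries on a $1/L$-net of $\mathcal B$. The event
$$\mathcal E:\quad\sup_{W\in\mathcal B}\|\nabla^2\Phi(W)-\nabla^2F(W)\|=O(L^{-1/4})$$
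fails with probability at most $L^{O(1)}\exp(-\Omega(m/\sqrt L))\le L^{-M}$. We condition on an initial subsample for which $\mathcal E$ holds.

**2) Gradient error.** Put $\xi_t=\|\hat G_t-\nabla F(W^{(t)})\|$ and condition on earlier stages. The expectation of (6) telescopes to $\lambda W^{(t)}+L^{-1}\sum_i\hat g_{i,J}$. By Lemma 1, the bias and rounding errors total $O(2^{-p_t}/\sqrt L)$.

The random summands are independent, and those at level $j$ have size $O(2^{-p_t-j}/L_j)$. Their squared sizes sum to $O(4^{-p_t}/L)$. Lemma 1, this variance bound, and Hoeffding's inequality give, respectively,
$$\xi_t=O(2^{-p_t})\ \text{ surely},\qquad\mathbb E\xi_t^2=O(4^{-p_t}/L),\qquad\Pr\big(\xi_t>2^{-p_t}L^{-1/4}\big)\le e^{-\Omega(\sqrt L)}.\tag{20}$$

Call stage $t$ *unlucky* if the last event occurs. Let $k=\lfloor M/\log L\rfloor+1$. Since (20) holds conditionally on the past, the probability of at least $k$ unlucky stages is at most
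$$\binom Mk e^{-\Omega(k\sqrt L)}\le\big(e\log L\cdot e^{-\Omega(\sqrt L)}\big)^k\le L^{-M}.$$

**3) Iterate error.** Put $E_t=\|W^{(t)}-W^*\|$. The objective in step 3 of the algorithm is $\lambda$-strongly convex. Its gradient at $W^*$ is
$$\nabla(\Phi-F)(W^*)-\nabla(\Phi-F)(W^{(t)})+\hat G_t-\nabla F(W^{(t)}).$$
The distance from $W^*$ to its minimizer over $\mathcal B$ is at most the norm of this gradient divided by $\lambda$. Since $O(L^{-1/4})\le L^{-1/5}=4^{-\ell}$, we obtain
$$E_{t+1}\le4^{-\ell}E_t+O(\xi_t+2^{-p_t}/L).\tag{21}$$

Consecutive precisions differ by at most $\ell$. Induction in (21) gives $E_{t+1}=O(2^{-p_t})$ surely. Substituting this back into (21) gives
$$E_{t+1}=O(2^{-p_{t+1}})\quad\text{unless stage $t$ is unlucky}.\tag{22}$$
Finally, (20), (21) and Minkowski's inequality yield
$$(\mathbb EE_{M+1}^2)^{1/2}\le O(4^{-M\ell})+\sum_{t=1}^M4^{-(M-t)\ell}\,O\Big(\frac{2^{-P+(M-t)\ell}}{\sqrt L}\Big)=O\Big(\frac{2^{-P}}{\sqrt L}\Big).\tag{23}$$

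**4) Number of rounds.** For $t\ge2$, let $\tau_t$ be the least nonnegative integer with $\|W^{(t)}-W^{(t-1)}\|\le2^{\tau_t-p_{t-1}}$. Every node can compute it. The sure error bound gives $\tau_t=O(\log L)$. By (22), $\tau_t=O(1)$ unless $t\geq3$ and stage $t-2$ is unlucky. Hence $\sum_t\tau_t=O(M)$ whenever fewer than $k$ stages are unlucky.

By Lemma 2, step 1 of stage $t$ uses at most
$$s_t=(p_t-p_{t-1})/b^*+O(1+\tau_t)=O(\log L)$$
slots per sample on each link. One round handles $\lfloor L/s_t\rfloor$ samples, so all $L$ samples take $s_t+O(1)$ rounds. The temporary refinements each need $O(\log L)$ slots and total $\sum_jL_j\,O(1+j)=O(L)$ slots. They take $O(1)$ rounds.

Both $\hat G_t$ and $W^{(t+1)}-W^{(t)}$ have norm $O(2^{\ell-p_t})$. The nodes can therefore add the integer indices of their shares of (6) modulo $L^3$ on the way up. The root can likewise send the indices of $W^{(t+1)}$ modulo $L^3$. These messages take $O(\log L)$ bits. The initial subsample takes $O(m\log L)=O(ML)$ bits.

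The total is $P/b^*+O(M)=P/b^*+O(1+P/\log L)$ rounds. Choose
$$P=b^*T(1-\kappa'/\log L)-\kappa'$$
with a sufficiently large constant $\kappa'$. Then the total is at most $T$, and $P\ge0$ for $L,T\ge\kappa$.

A device outputs zero if it has no result at the deadline, or if its result exceeds the radius of $\mathcal B$. The two exceptional events thus contribute $O(L^{-M})$ to the expected gap. By (23) and smoothness, the expected gap is $O(4^{-P}/L)$. ∎

## Appendix D: Proof of Proposition 1

**(a)** Merge all edge servers into the root. Give device $k$ a private uplink with channel vector $\mathbf h_{{\rm UL},k}$ and noise variance $\sigma_z^2/K$. Adding these $K$ outputs reproduces the original uplink.

Give device $k$ also a private downlink with its original channel vector and power $P_{\rm DL}$. Sending the same input on all of them reproduces the original downlink. This star has the stated capacities and simulates every protocol on the original network. Theorem 1(a) applies to it.

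**(b)** We simplify the descriptions. At level $(W,p,j)$, device $k$ rounds $W_k^{\mathsf T}x_k$ to multiples of $2^{-p-j}$. The root learns only the sum $\hat s$. It broadcasts a vector $\tilde r$ within $2^{-p-j}$ of $\mu(\hat s)-y$, and each device computes its rows of $\hat g=x\tilde r^{\mathsf T}$. The conclusion of Lemma 1 is immediate.

In a refinement, the old $\hat s$ and $\tilde r$ predict the new values within $O(2^{\tau-p})$. Each direction thus needs $q$ residues of $p'-p+O(1+\tau+j)$ bits, and the uplink needs only their sums. This replaces Lemma 2.

To compute the sums, we use a common linear code as in [16]. Choose a prime $Q\in[\sqrt{\mathrm{SNR}}/2,\sqrt{\mathrm{SNR}}]$. After channel inversion, each device can send a symbol of $\{0,\dots,Q-1\}$ on each real dimension, with spacing equal to the noise standard deviation. Rounding the received value and reducing it modulo $Q$ gives an additive channel over $\mathbb F_Q$. Its noise entropy is at most that of a rounded standard Gaussian, which is less than 3 bits.

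On an additive channel over $\mathbb F_Q$, linear codes achieve every rate below $\log Q$ minus the noise entropy, with error probability exponentially small in the block length [17, Ch. 6]. By linearity, the edge server decodes the sum of the messages.

Write the residues in base $\lfloor Q/K\rfloor$, so that digit sums do not wrap around. Rounding up to whole digits costs $O(1)$ bits per residue. The resulting rate per complex slot is at least
$$2\big(\log\lfloor Q/K\rfloor-3\big)\ge\log(\mathrm{SNR}/K^2)-10.$$
The downlink supports this rate with an ordinary channel code, also with exponentially small error. Devices take turns when uploading the initial subsample.

Appendix C now applies. Channel errors add $O(T)e^{-\Omega(L)}$ to the expected gap, which is $O(4^{-P}/L)$ for $T\le\sqrt L$. ∎
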